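# SMTS: One Dimension Less per Binding Constraint in Global Optimization with Black-Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When the cost and constraints of a design problem are accessible only by experiment, one wants to know how many experiments are needed and how many will violate a constraint. For Lipschitz functions with unknown constants, the convergence theorem of Sabug, Ruiz and Fagiano bounds neither number. We give an algorithm, Set Membership Tree Search (SMTS), with rates that hold for every Lipschitz cost, all Lipschitz constraints, and almost every vector of constraint levels. Let $D$ be the dimension and $k$ the number of constraints with nonzero shadow price. If $k<D$, an exactly feasible $\varepsilon$-optimal point is found after $o(\varepsilon^{-(D-k)})$ evaluations. If $k=D$, then $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations suffice. For $D\ge2$, only $o(\varepsilon^{-(D-1)})$ evaluations are infeasible, even when $k=0$. No algorithm can improve any of these three rates. Smoothness, convexity, constraint qualifications and knowledge of $k$ are not required.

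## 1. Introduction

In controller tuning and simulation-based design, each trial returns a cost together with several quantities that must reach prescribed levels. Trials are expensive, and those that miss a level may also wear or endanger the plant. An optimizer should therefore be judged both by its number of samples and by its number of infeasible samples.

Sabug, Ruiz and Fagiano [1] designed SMGO-$\Delta$ for this setting, assuming only Lipschitz continuity with unknown constants and a nonempty feasible set. Their Theorem 1 states that a feasible $\varepsilon$-optimal point is sampled after finitely many iterations. It gives no rate. It also needs a further hypothesis, since a thin feasible set can be missed forever (Remark 1). We show that excluding a null set of constraint levels is enough to restore convergence, and we determine the optimal rates.

### Previous work

Without black-box constraints, the worst-case cost of Lipschitz optimization is of order $\varepsilon^{-D}$, and it is attained without knowing the constant [2, 3]. Faster rates are known in terms of the size of the near-optimal sets [4, 5]. With a known constant, an integral over these sets characterizes the cost of certifying a solution [6, 7]. These results take the size of the near-optimal sets as given.

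With black-box constraints, index methods [8] converge asymptotically on suitably regular feasible sets. Vinod, Israel and Topcu [9] obtain worst-case budgets from gradient evaluations and known smoothness constants. They allow a constraint tolerance unless the constraint is strongly convex.

The closest idea to ours comes from the cluster problem in branch-and-bound. Neumaier [10] observed that active constraints with independent gradients lower the effective dimension. Kannan and Barton [11] analyzed constrained clustering under local regularity and growth conditions. Obtaining regularity by perturbing the constraint levels goes back to Clarke [12] and to Spingarn and Rockafellar [13]. To our knowledge, neither the dimension reduction nor its optimality was known for arbitrary Lipschitz data. Table 1 compares the guarantees.

| Type | Setting | Samples for accuracy $\varepsilon$ |
|---|---|---|
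| SMGO-$\Delta$ [1], index methods [8] | Lipschitz, constrained | Finite, no rate |
| Adaptive Lipschitz methods [2, 3] | Lipschitz, unconstrained | $O(\varepsilon^{-D})$ |
| Covering methods [9] | Smooth, constrained, known constants | $O(\varepsilon^{-D/2})$ gradient calls |
| SMTS (this work) | Lipschitz, constrained, almost every level | $o(\varepsilon^{-(D-k)})$; sublogarithmic if $k=D$ |

*Table 1: Guarantees of representative methods.*

### Contributions of this work

- We prove that each binding constraint removes one dimension from the sample complexity, at almost every level (Theorem 1).
- When $D$ constraints bind, we obtain faster than geometric convergence, although the data are only Lipschitz.
- We bound the number of infeasible samples of the same algorithm.
- We prove matching lower bounds against all randomized algorithms. They cover the number of samples for every $k$, and the number of infeasible samples for $k<D$, $D\ge2$ (Theorem 2).

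The rates concern a new, randomized sampling rule in the framework of [1], with exact evaluations. We do not claim them for SMGO-$\Delta$ itself. They are asymptotic for fixed functions and provide no certificate, so they are consistent with the known minimax and certified lower bounds.

Section 2 states the problem and Section 3 the algorithm. Section 4 proves the upper and lower bounds. Section 5 gives extensions, and Section 6 concludes.

## 2. Problem Statement

Let $\mathcal X\subset\mathbb R^D$ be compact and convex. We minimize $f$ over $\mathcal X$ subject to $g_s(x)\ge t_s$ for $s=1,\dots,S$. The vector $t\in\mathbb R^S$ is the *level*, and $c_s=g_s-t_s$ is the *slack*. Sampling $x$ returns $f(x)$ and all $c_s(x)$. For an index set $J$, we write $g_J,c_J,t_J$ for the corresponding subvectors.

**Assumption 1.** The functions $f,g_1,\dots,g_S$ are Lipschitz. Their least Lipschitz constants $\gamma,\rho_1,\dots,\rho_S$ are unknown.

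**Assumption 2.** The level belongs to the set $\mathcal T$ of levels with a nonempty feasible set.

After rescaling, $\mathcal X\subset[0,1]^D$. Composing all functions with the Euclidean projection onto $\mathcal X$ preserves their Lipschitz constants and the attainable values. We therefore take $\mathcal X=[0,1]^D$, and project any requested point outside this cube onto it.

Let $z(t)$ be the optimal value, and set $z=1+\max f$ outside the closed set $\mathcal T$. Then $z$ is lower semicontinuous and nondecreasing in each coordinate. A real function on $\mathbb R^S$ that is nondecreasing in each coordinate is Fréchet differentiable almost everywhere [14]. If $z$ is differentiable at $t\in\mathcal T$, then $t$ is interior to $\mathcal T$, by continuity. At such a level define

$$\lambda_s=\frac{\partial z}{\partial t_s}(t)\ge0,\qquad I=\{s:\lambda_s>0\},\qquad k=k(t)=|I|.$$

The $\lambda_s$ are the shadow prices, and the constraints in $I$ are called *binding*.

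Write $z^*=z(t)$. The *gap* of a feasible point $x$ is $f(x)-z^*$. A point is *$\varepsilon$-optimal* if it is feasible and has gap at most $\varepsilon$. Let $m(\varepsilon)$ be the volume of the set of such points. Let $N(\varepsilon)$ be the index of the first $\varepsilon$-optimal sample, and $V(\varepsilon)$ the number of infeasible samples before it. Both are infinite if there is no such sample.

**Problem 1.** Find one algorithm for which $N(\varepsilon)$ and $V(\varepsilon)$ grow as slowly as possible as $\varepsilon\to0$, for all Lipschitz data and almost every $t\in\mathcal T$.

## 3. Set Membership Tree Search (SMTS): Algorithm

The algorithm works in stages $h=1,2,\dots$. Its components are familiar. Estimating the constants from the data follows [1, 2, 8], and the exploration is a Lipschitz branch-and-bound on a tree, as in [4]. The exploitation uses a Steffensen-type finite-difference Newton step.

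### 3.1 Update of the Lipschitz constants and of the best value

Fix arbitrary initial estimates $\underline\gamma,\underline\rho_s>0$. At the start of a stage, let $\tilde\gamma$ be the maximum of $\underline\gamma$ and all quotients $|f(x)-f(x')|/\|x-x'\|$ over distinct sampled points. Define $\tilde\rho_s$ in the same way from $c_s$. Let $\hat z$ be the best feasible cost so far, or $+\infty$ if there is none. These values stay fixed during the stage.

### 3.2 Exploration by a pruned tree

A *cell* of depth $j$ is a dyadic subcube of side $2^{-j}$ and diameter $d_j=\sqrt D\,2^{-j}$. Each cell $Q$ carries an independent uniform point $x_Q\in Q$, which is sampled only the first time $Q$ is visited. The cell *passes* if

$$f(x_Q)-2\tilde\gamma d_j\le\hat z,\qquad c_s(x_Q)+2\tilde\rho_sd_j\ge0\quad(s=1,\dots,S).\tag{1}$$

The sweep of stage $h$ starts by visiting $\mathcal X$. Whenever a visited cell of depth less than $h$ passes, its $2^D$ children are visited.

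### 3.3 Exploitation with constraints

This step is performed if $S\ge D$ and a feasible sample exists. Let $y$ be the best feasible sample, let $J$ index its $D$ smallest slacks, and put $\sigma=\max_{s\in J}c_s(y)$. The step is skipped if $\sigma=0$.

Otherwise, sample $y+\sigma\hat a_i$ for each coordinate vector $\hat a_i$. Let $A$ be the matrix with columns $(c_J(y+\sigma\hat a_i)-c_J(y))/\sigma$. Then sample

$$y'=y+A^{-1}\big(\theta_h\sigma\mathbf 1-c_J(y)\big),\qquad y''=y+\sigma\xi_h,\tag{2}$$

where $\theta_h=h^{-1/(4D+4)}$ and $\xi_h$ is an independent standard Gaussian vector. The point $y'$ is omitted if $A$ is singular.

### 3.4 Algorithm summary

**Algorithm 1 (SMTS).** For $h=1,2,\dots$:

1. Update $\tilde\gamma$, $\tilde\rho_s$ and $\hat z$.
2. Sample one independent uniform point of $\mathcal X$.
3. Sweep the tree to depth $h$, using (1).
4. Perform the exploitation step.

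Steps 2 and 4 together use at most $D+3$ samples per stage.

## 4. Algorithm Analysis

Let $e_h$ be the best gap after stage $h$. Let $N_h$ and $V_h$ count the samples and the infeasible samples up to that time. Put $L=2\max_s\{\gamma,\underline\gamma,\rho_s,\underline\rho_s\}$, so that $2\tilde\gamma,2\tilde\rho_s\le L$ always. The letter $C$ denotes positive constants that may depend on the functions and the level, and may change from line to line.

### 4.1 Convergence Guarantees

The first lemma bounds the gap after each stage.

**Lemma 1.** The following hold almost surely.

1. If $m(\varepsilon)>0$ for all $\varepsilon>0$, then $e_h\to0$.
2. If $z$ is differentiable at $t$, then $e_h=O(2^{-h})$.
3. If $m(\varepsilon)\ge\varepsilon^\kappa/C$ for small $\varepsilon$, with $0\le\kappa<D$, then $e_h=o(2^{-h})$.

*Proof.* The uniform samples are almost surely dense. The largest observed difference quotients therefore converge to the true constants, and from some stage on $2\tilde\gamma\ge\gamma$ and $2\tilde\rho_s\ge\rho_s$. From then on, every cell containing a feasible point of cost at most $\hat z$ passes.

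Consider such a stage $h$ and a cell $Q$ of depth $h$ with $x_Q$ feasible. Either $f(x_Q)>\hat z$, or all ancestors of $Q$ pass and $Q$ is visited. In both cases

$$e_h\le f(x_Q)-z^*.\tag{3}$$

By independence, the probability that no $x_Q$ of depth $h$ is $\varepsilon$-optimal is at most $\exp(-2^{Dh}m(\varepsilon))$. The Borel–Cantelli lemma gives part 1 on taking $\varepsilon$ fixed, and part 3 on taking $\varepsilon=2^{-h}/h$.

For part 2, the level $t+Ld_h\mathbf 1$ lies in $\mathcal T$ for large $h$. Take a cell $Q$ of depth $h$ containing a minimizer for that level. Then $x_Q$ is feasible for $t$, and (3) gives

$$e_h\le z(t+Ld_h\mathbf 1)-z(t)+Ld_h=O(2^{-h}).\tag{4}$$

∎

We next relate the sample counts to volumes. For $r>0$ and $J\subset\{1,\dots,S\}$, define

$$W_J(r)=\{x\in\mathcal X:\ f(x)\le z^*+r,\ \ c_s(x)\ge-r\text{ for all }s,\ \ c_s(x)\le r\text{ for }s\in J\},$$

and let $w_J(r)$ be its volume.

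**Lemma 2.** If $z$ is differentiable at $t$, then almost surely there is a constant $C$, which may depend on the run, such that for all $h$

$$N_h\le Ch+C\sum_{j<h}2^{Dj}w_\varnothing(C2^{-j}),\qquad V_h\le Ch+C\sum_{s=1}^S\sum_{j<h}2^{Dj}w_{\{s\}}(C2^{-j}).$$

*Proof.* By Lemma 1, $\hat z\le z^*+C2^{-h}$ in all but finitely many stages $h$. The exceptional stages use finitely many samples.

Suppose that a cell $Q$ of depth $j<h$ passes in a nonexceptional stage $h$. Throughout $Q$ we have $f\le\hat z+2Ld_j$ and $c_s\ge-2Ld_j$. Hence $Q\subset W_\varnothing(C2^{-j})$, with $C$ independent of $h$. If the point of one of its children violates constraint $s$, then also $c_s\le Ld_j$ on $Q$, so $Q\subset W_{\{s\}}(C2^{-j})$.

Cells of depth $j$ have disjoint interiors, volume $2^{-Dj}$ and $2^D$ children. Each child is sampled at most once in the whole run. Adding the other $D+3$ samples per stage gives the bounds. ∎

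The next lemma shows that a positive shadow price keeps near-optimal points close to the corresponding constraint level.

**Lemma 3.** If $z$ is differentiable at $t$, there is $M\ge1$ such that $W_\varnothing(r)\subset W_I(Mr)$ for small $r$. In particular, $c_I$ vanishes at every minimizer. Moreover, $k(t)\le D$ for almost every $t\in\mathcal T$.

*Proof.* Let $\Lambda=\sum_s\lambda_s$, and choose $M\ge1$ with $M\lambda_s>1+\Lambda$ for all $s\in I$. Suppose that $x\in W_\varnothing(r)$ and $c_s(x)>Mr$ for some $s\in I$. Then $x$ is feasible for the level $t-r\mathbf 1+Mr\hat a_s$. Therefore

$$z^*+r\ge f(x)\ge z(t-r\mathbf 1+Mr\hat a_s)=z^*+(M\lambda_s-\Lambda)r+o(r),$$

which is impossible for small $r$.

A minimizer lies in every $W_\varnothing(r)$, so $c_I$ vanishes there and $t_I\in g_I(\mathcal X)$. If $|J|>D$, the Lipschitz image $g_J(\mathcal X)$ is null in $\mathbb R^J$. This gives the last claim. ∎

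The following dichotomy is the main step. Either the region to be searched is smaller than its natural order, or good feasible points are abundant.

**Lemma 4.** For almost every $t\in\mathcal T$ and every $J$, with $\kappa=|J|$, we have $w_J(r)=O(r^\kappa)$ as $r\to0$. In addition, at least one of the following holds:

- (A) $w_J(r)=o(r^\kappa)$;
- (B) $m(\varepsilon)\ge\varepsilon^\kappa/C$ for small $\varepsilon$.

*Proof.* For $J=\varnothing$, $w_J(r)$ decreases to the volume of the set of minimizers. We have (A) if this volume is zero, and (B) otherwise.

Let $J\neq\varnothing$. Write $t=(u,v)$ with $u=t_J$, and fix $v$. For $\delta\in\{0,1,\frac12,\frac13,\dots\}$, define the Borel sets

$$E_\delta=\{x\in\mathcal X:\ g_s(x)\ge v_s-\delta\text{ for }s\notin J,\ \ f(x)\le z(g_J(x),v)+\delta\}.$$

They do not depend on $u$. Define a finite measure on $\mathbb R^J$ by $\mu_\delta(U)=\operatorname{vol}(E_\delta\cap g_J^{-1}(U))$, and let $p_\delta$ be the density of its absolutely continuous part.

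As $\delta\downarrow0$, the sets $E_\delta$ decrease to $E_0$. Hence the $p_\delta$ decrease, $p_\delta\ge p_0$, and $\int(p_\delta-p_0)\le\operatorname{vol}(E_\delta\setminus E_0)\to0$. It follows that $p_\delta\downarrow p_0$ almost everywhere.

By the Lebesgue differentiation theorem for measures [15, Theorem 3.22], for almost every $u$ and all these $\delta$,

$$\lim_{r\to0}\frac{\mu_\delta(u+[-r,r]^\kappa)}{(2r)^\kappa}=\lim_{r\to0}\frac{\mu_\delta(u+[0,r]^\kappa)}{r^\kappa}=p_\delta(u)<\infty.$$

Take $u$ with these properties such that $t=(u,v)\in\mathcal T$ and $z$ is differentiable at $t$.

Fix $\delta>0$. If $x\in W_J(r)$, then $g_J(x)\in u+[-r,r]^\kappa$. For small $r$, continuity of $z$ at $t$ gives $f(x)\le z^*+r\le z(g_J(x),v)+\delta$, and so $x\in E_\delta$. Thus $w_J(r)\le\mu_\delta(u+[-r,r]^\kappa)$. Letting $r\to0$ and then $\delta\to0$ yields

$$\limsup_{r\to0}\frac{w_J(r)}{(2r)^\kappa}\le p_0(u).$$

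This proves the first assertion, and it proves (A) when $p_0(u)=0$.

Suppose $p_0(u)>0$. Every $x\in E_0$ with $g_J(x)\in u+[0,r]^\kappa$ is feasible and satisfies $f(x)\le z(u+r\mathbf 1,v)\le z^*+Cr$. For small $r$ we get $m(Cr)\ge p_0(u)r^\kappa/2$, which is (B).

Finally, $w_J(r)$ and $m(r)$ are Borel in $t$ and monotone in $r$. The levels at which the conclusion fails therefore form a Borel set, and this set is null by Fubini's theorem. ∎

For $k=D$ we need to know that a Lipschitz map is nearly affine at most scales. This is a standard consequence of Dorronsoro's theorem. Extend $g$ to $\mathbb R^D$ by projection, and set

$$b(x,r)=\frac1r\inf_{P\text{ affine}}\ \sup_{\mathcal B(x,r)}\|g-P\|,$$

where $\mathcal B(x,r)$ is the closed ball of radius $r$ about $x$.

**Lemma 5.** For almost every $x\in\mathcal X$, $\ \sum_{j\ge0}b(x,2^{-j})^{2D+2}<\infty$.

*Proof.* It suffices to treat scalar $g$. Put $\beta(U)=\operatorname{diam}(U)^{-D-1}\inf_P\int_U|g-P|$, with $P$ affine. Dorronsoro's theorem [16], in the form of [17, Theorem 1.1], states that for Lipschitz $g$

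$$\sum_{\text{cells }Q}\beta(3Q)^2\operatorname{vol}(Q)<\infty.$$

Here $3Q$ is the concentric cube with three times the side. If $Q\ni x$ has depth $j$, then $\mathcal B(x,2^{-j})\subset3Q$. Hence $\sum_j\beta(\mathcal B(x,2^{-j}))^2<\infty$ for almost every $x$.

Let $P$ attain the infimum in $\beta$ on $\mathcal B=\mathcal B(x,r)$. Comparison with the constant $g(x)$ shows that the mean of $|P-g(x)|$ on $\mathcal B$ is at most $2Lr$. By equivalence of norms on affine functions, $\|\nabla P\|\le C$ and $b':=r^{-1}\sup_{\mathcal B}|g-P|\le C$. Thus $g-P$ is $C$-Lipschitz, and $|g-P|\ge b'r/2$ on a subset of $\mathcal B$ of volume at least $(b'r)^D/C$. Consequently $b(x,r)^{D+1}\le(b')^{D+1}\le C\beta(\mathcal B)$. ∎

We use this to analyze the exploitation step.

**Lemma 6.** For almost every $t$ with $k(t)=D$, almost surely $e_h\le\exp(-h\log h/C)$ for large $h$.

*Proof.* **Geometry near the minimizers.** Let $Z$ consist of the boundary of $\mathcal X$, the points where $g$ is not differentiable, and the points where the series of Lemma 5 diverges. This set is null.

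For $|J|=D$, the Lipschitz image $g_J(Z)$ is null. By the area formula, so is the image under $g_J$ of the points where its Jacobian is singular. For $|J|>D$, the whole image $g_J(\mathcal X)$ is null. Discard the levels for which some $t_J$ lies in one of these sets.

By Lemma 3, every minimizer $x^*$ satisfies $c_I(x^*)=0$. Hence $x^*\notin Z$, the Jacobian $\Gamma$ of $g_I$ at $x^*$ is invertible, and $c_s(x^*)>0$ for $s\notin I$. Near $x^*$ we have

$$\|x-x^*\|\le C\|c_I(x)\|.\tag{5}$$

The minimizers are therefore isolated, and by compactness there are finitely many.

Suppose the exploitation starts from a point $y$ whose gap $e>0$ is below a sufficiently small deterministic threshold. By compactness, $y$ is close to a minimizer $x^*$, so the algorithm selects $J=I$. Lemma 3 gives $\sigma\le Me$, and (5) gives $e\le L\|y-x^*\|\le C\sigma$. Thus

$$e\asymp\sigma\asymp\|y-x^*\|.\tag{6}$$

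**The random point.** Fix $a>0$ with $aL\|\Gamma^{-1}\mathbf 1\|\le1/4$. At $x^\circ=x^*+ae\,\Gamma^{-1}\mathbf 1$ we have $f(x^\circ)\le z^*+e/4$ and $c_I(x^\circ)=ae\mathbf 1+o(e)$. A ball of radius $e/C$ about $x^\circ$ therefore consists of $(e/2)$-optimal points. By (6), $y''$ falls in this ball with conditional probability at least a constant $p>0$.

**The Newton point.** Differentiability at $x^*$ and (6) give $A\to\Gamma$ as $e\to0$. Hence $\|y'-y\|\le Ce$. Fix $K$ such that $y$, $y'$ and all $y+\sigma\hat a_i$ lie in $\mathcal B(x^*,Ke)$. For small $e$ this ball lies in $\mathcal X$, and the constraints outside $I$ hold on it. Define the integer $j(e)$ by $Ke\le2^{-j(e)}<2Ke$.

Suppose that

$$b(x^*,2^{-j(e)})<\delta\theta_h,\tag{7}$$

where $\delta>0$ is a constant chosen below. Then $c_I=P+\Phi$ on this ball, with $P$ affine and $\|\Phi\|\le2K\delta\theta_he$. By (6), $\|A-\nabla P\|\le C\delta\theta_h$. From (2),

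$$c_I(y')-\theta_h\sigma\mathbf 1=\Phi(y')-\Phi(y)+(\nabla P-A)(y'-y).$$

The right side has norm at most $C\delta\theta_h\sigma$, with $C$ independent of $\delta$. Choose $\delta$ so that $C\delta\le1/2$. Then $y'$ is feasible, and by (5) and (6) its gap is at most $C\theta_he$.

**Counting the successful stages.** Let $\tilde e_h$ be the gap just before the exploitation in stage $h$. It tends to zero by Lemma 1, and we may assume that it never vanishes.

Put $\ell_h=\lceil h^{1/4}\rceil$. The probability that $\tilde e_h$ is below the threshold and $\tilde e_{h+\ell_h}>\tilde e_h/2$ is at most $(1-p)^{\ell_h}$, which is summable. So almost surely, for all large $h$, the nondecreasing index $j(\tilde e_h)$ increases within $\ell_h$ stages.

Consider the stages $H\le h\le2H$. Call $j$ *bad* if $b(x^*,2^{-j})\ge\delta\theta_{2H}$ for some minimizer $x^*$. Since the minimizers lie outside $Z$, there are at most $C\theta_{2H}^{-(2D+2)}=O(H^{1/2})$ bad indices. Each equals $j(\tilde e_h)$ in $O(H^{1/4})$ of these stages.

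Thus (7) holds in all but $O(H^{3/4})$ of the stages, and each time the gap is multiplied by at most $C\theta_H$. For large $H$ we obtain $e_{2H}\le(C\theta_H)^{H/2}$. Monotonicity of $e_h$ completes the proof. ∎

We can now prove the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. At every level with $m(\varepsilon)>0$ for all $\varepsilon>0$, SMTS almost surely has $N(\varepsilon)<\infty$ for all $\varepsilon>0$. For almost every $t\in\mathcal T$ we have $k\le D$ and, almost surely as $\varepsilon\to0$,

$$N(\varepsilon)=\begin{cases}o\big(\varepsilon^{-(D-k)}\big),&k<D,\\[4pt] O\!\left(\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right),&k=D.\end{cases}$$

If $D\ge2$ and $k<D$, then also

$$V(\varepsilon)=o\big(\varepsilon^{-(D-\max\{k,1\})}\big).$$

If $D=1$, then $V(\varepsilon)=O(\log(1/\varepsilon))$.

*Proof.* The first statement is part 1 of Lemma 1. For the rest, take a level at which $z$ is differentiable and the conclusions of Lemmas 3, 4 and 6 hold.

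Let $h(\varepsilon)$ be the first stage with $e_h\le\varepsilon$. Then $N(\varepsilon)\le N_{h(\varepsilon)}$ and $V(\varepsilon)\le V_{h(\varepsilon)}$. There is nothing to prove if $h(\varepsilon)$ stays bounded. Otherwise, since $e_{h(\varepsilon)-1}>\varepsilon$, Lemma 1 gives $2^{h(\varepsilon)}=O(1/\varepsilon)$. If (B) holds for some $J$ with $|J|<D$, it gives the stronger bound

$$2^{h(\varepsilon)}=o(1/\varepsilon).\tag{8}$$

By Lemmas 3 and 4, $w_\varnothing(r)\le w_I(Mr)=O(r^k)$ for small $r$.

If $k=D$, Lemma 2 gives $N_h=O(h)$, and Lemma 6 gives $h(\varepsilon)=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

If $k<D$, Lemma 2 gives $N_h=O(2^{(D-k)h})$. Apply the dichotomy to $J=I$. In case (A) this bound improves to $o(2^{(D-k)h})$, and in case (B) we have (8). Either way $N(\varepsilon)=o(\varepsilon^{-(D-k)})$.

For $k\ge1$, the bounds on $V$ follow from $V\le N$. For $k=0$, apply Lemma 4 to the singletons. Lemma 2 then gives $V_h=O(h)$ if $D=1$, and $V_h=O(2^{(D-1)h})$ if $D\ge2$. In the latter case, either (A) holds for every singleton and $V_h=o(2^{(D-1)h})$, or (B) holds for one of them and (8) applies. ∎

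### 4.2 Optimality of the Rates

In this subsection an algorithm is any measurable sequential sampling rule with a random seed. It may know $t$, $k$ and bounds on the Lipschitz constants.

**Theorem 2.** Fix $D,S\ge1$, an integer $0\le k\le\min\{D,S\}$, an algorithm, and a positive function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. In each case below there are functions on $[0,1]^D$, with Lipschitz constants bounded in terms of $D$, and a set of levels of positive measure on which $k(t)=k$ and the stated bound holds almost surely.

1. If $k<D$, then $N(\varepsilon)\ge\omega(\varepsilon)\,\varepsilon^{-(D-k)}$ along a sequence $\varepsilon\to0$.
2. If $k<D$ and $D\ge2$, then $V(\varepsilon)\ge\omega(\varepsilon)\,\varepsilon^{-(D-\max\{k,1\})}$ along a sequence $\varepsilon\to0$.
3. If $k=D$, then $N(\varepsilon)\ge(\frac16-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

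Parts 1 and 2 use the standard device of hiding a bump at a random location. Here the bumps must be nested so that one set of functions is hard at many levels and at infinitely many scales.

*Proof.* We draw the functions at random and prove each bound with probability one at almost every fixed $t\in(0,1)^S$. Fubini's theorem then provides one choice of functions that works for almost all these levels. Constraints not specified below are identically $1$.

**Construction for $1\le k<D$.** Use the maximum norm, and write $x=(u,v)\in[0,1]^k\times[0,1]^{D-k}$. Let $r_0=1/2$, and let $r_j\le r_{j-1}/8$ be powers of $1/2$, chosen below. The boxes of generation $j$ are the dyadic boxes of side $r_j$ in $[0,1]^k$.

Give each box $R$ a mark $p_R=(\text{center of }R,\ v_R)$. In generation $0$, $v_R$ is the center of $[0,1]^{D-k}$. If $R$ has generation $j\ge1$ and lies in the box $R'$ of generation $j-1$, set

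$$v_R=v_{R'}+r_{j-1}\zeta_R,$$

where the $\zeta_R$ are independent and uniform on $[-\frac12,\frac12]^{D-k}$. Then $\|p_R-p_{R'}\|\le r_{j-1}/2$, and all marks lie in the cube.

The *ball* of $R$ is the open ball of radius $2r_j$ about $p_R$. It lies within distance $3r_{j-1}/4$ of $p_{R'}$. With $\mathcal P_j$ the set of marks of generation $j$, define

$$\psi_j(x)=\min\{r_j,(\operatorname{dist}(x,\mathcal P_j)-r_j)_+\},\qquad\psi=\sum_{j\ge1}\psi_j.$$

Each $\psi_j$ is 1-Lipschitz, and is locally constant outside the shell $r_j\le\operatorname{dist}(x,\mathcal P_j)\le2r_j$. The nesting makes these shells disjoint, so $\psi$ is 1-Lipschitz. For every $u$, the marks along a nested chain of boxes containing $u$ converge to a point $(u,v)$. This point is within $r_j$ of $\mathcal P_j$ for all $j$, so $\psi$ vanishes there.

Set

$$f=\sum_{s\le k}u_s,\qquad g_s=u_s-6\psi\quad(s\le k).$$

Then $z(t)=\sum_{s\le k}t_s$ on $(0,1)^S$, so $k(t)=k$.

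**Parts 1 and 2 for $1\le k<D$.** Fix $t$ and $j\ge1$. Put

$$t'=(t_1,\dots,t_k),\qquad\varepsilon_j=2^{-j-2}r_j,\qquad n_j=\big\lceil\omega(\varepsilon_j)\,\varepsilon_j^{-(D-k)}\big\rceil.$$

Call a box of generation $j$, and its ball, *hidden* if the center of the box is within $3r_j$ of $t'$. Call them *adjacent* if the box is not hidden and its center is within $7r_j$ of $t'$. There are at most $15^k$ boxes of these two kinds.

An $\varepsilon_j$-optimal point satisfies

$$6\psi(x)\le u_s-t_s\le r_j\qquad(s\le k).\tag{9}$$

In particular $\psi_j(x)<r_j$, so the point lies in a ball of generation $j$. By (9), that ball is hidden.

Form a *reference problem* by deleting the marks of the hidden boxes and of their descendants. It does not depend on the $\zeta_R$ of the hidden boxes, and it agrees with the true problem outside the hidden balls. Run the algorithm on both problems with the same seed. The two runs choose the same points up to and including the first point $x$ in a hidden ball.

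Suppose $V(\varepsilon_j)<n_j$. Then this point $x$ exists and is preceded by fewer than $n_j$ infeasible samples. There are two cases.

- If $x$ is infeasible for the reference problem, it is among the first $n_j$ infeasible samples of the reference run.
- If $x$ is feasible for the reference problem, then $6\psi^{\rm ref}(x)\le u_1-t_1\le5r_j$. Hence $\psi_j^{\rm ref}(x)<r_j$, and $x$ lies in an adjacent ball.

Condition on the seed and on all $\zeta_R$ except those of the hidden boxes. In the two cases, a hidden ball must contain one of at most $n_j$ fixed points, or meet one of at most $15^k$ fixed balls of radius $2r_j$. Each hidden $v_R$ is uniform on a cube of side $r_{j-1}$. Therefore

$$\Pr\{V(\varepsilon_j)<n_j\}\le C_D\,n_j\,(r_j/r_{j-1})^{D-k},$$

where $C_D$ depends only on $D$.

For fixed $j$ and $r_{j-1}$, the right side tends to zero with $r_j$. Choose $r_j$ so that it is at most $2^{-j}$. By the Borel–Cantelli lemma, $N(\varepsilon_j)\ge V(\varepsilon_j)\ge n_j$ for all large $j$.

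**Part 1 for $k=0$.** Use the same construction with no $u$ coordinate, one mark per generation, constant constraints, and $f=\psi$. Then $z=0$, and every $\varepsilon_j$-optimal point lies in the single ball of generation $j$. If $N(\varepsilon_j)<n_j$, this ball contains one of the first $n_j$ samples of the reference run. The same probability bound applies.

**Part 2 for $k=0$.** Use the construction with one coordinate $u$, but replace the cost by

$$f(x)=\operatorname{vol}(\Omega\cap[0,u]),\qquad\Omega=\bigcup_{j\ge1}\{\tau:\operatorname{dist}(\tau,r_j\mathbb Z)<\varepsilon_j\}.$$

Every interval of length $r_j$ meets $\Omega$ in measure at least $2\varepsilon_j$, and $z(t)=\operatorname{vol}(\Omega\cap[0,t_1])$. Hence (9) still holds, and it is the only property of $f$ used above. Moreover, $\operatorname{vol}(\Omega\cap[0,1])\le1/2$, and $\nabla z=0$ for almost every $t_1\notin\Omega$. So $k(t)=0$ on a set of measure at least $1/2$.

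**Part 3.** Now take $r_j=((j+1)!)^{-6}$ for $j\ge0$. Partition $[0,1]$ into intervals of length $r_j$, and give every interval $R$ of every generation an independent uniform weight $\zeta_R\in[0,1]$. With $R_j(\tau)$ an interval of generation $j$ containing $\tau$, define

$$\chi(\tau)=\tau+\sum_{j\ge0}\frac{\zeta_{R_j(\tau)}}{2(j+2)^2}\operatorname{dist}(\tau,r_j\mathbb Z).$$

This is a bijection of $[0,1]$ with difference quotients in $[\frac12,\frac32]$. Set $f=\sum_ix_i$, $g_1=\chi^{-1}(x_1)$, and $g_s=x_s$ for $2\le s\le D$. Then $z(t)=\chi(t_1)+t_2+\dots+t_D$, so $k(t)=D$ almost everywhere on $(0,1)^S$.

By the Borel–Cantelli lemma, almost every $t_1$ satisfies

$$\operatorname{dist}(t_1,r_j\mathbb Z)\ge r_j(j+2)^{-2}\quad\text{for all large }j.\tag{10}$$

Fix such a level, and write $R_j=R_j(t_1)$. Let $T_j$ be the index of the first sample with $x_1\in\chi(R_j)$. These indices are nondecreasing in $j$.

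Condition on the seed and on all weights except $\zeta_{R_j}$. This determines the interval $\chi(R_j)$ and the function $\chi^{-1}$ outside it. It therefore determines $T_j$ and the point sampled at that time. By (10), for large $j$, $\chi(t_1)$ is still uniform on an interval of length at least $r_j(j+2)^{-4}/2$.

The event $T_{j+1}=T_j<\infty$ requires the first coordinate of that point to be within $3r_{j+1}/2$ of $\chi(t_1)$. Its probability is thus at most $6(j+2)^{-2}$. By the Borel–Cantelli lemma, $T_j\ge j-O(1)$ almost surely.

An $\varepsilon$-optimal point has $0\le x_1-\chi(t_1)\le\varepsilon$. If $j$ is large and $\varepsilon\le r_{j+1}$, then (10) places $x_1$ in $\chi(R_j)$, so $N(\varepsilon)\ge T_j$. Since $\log(1/r_j)\sim6j\log j$, part 3 follows. ∎

**Remark 1.** Exceptional levels cannot be avoided. In part 3, replace the constraints by $-|g_1-t_1|\ge0$. Assumptions 1 and 2 hold, and the feasible set is $\{x_1=\chi(t_1)\}$. The new observations are functions of the old ones, so the same proof gives $T_j\to\infty$. No feasible point is ever sampled. Thus no algorithm satisfies the conclusion of [1, Theorem 1] under these two assumptions alone. The proof in [1] implicitly treats the sample nearest to a minimizer as feasible.

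## 5. Extensions and Implementation Aspects

### 5.1 On finite-time bounds

Explicit bounds are available when the initial estimates are valid and the level is random.

**Proposition 1.** Suppose that $2\underline\gamma\ge\gamma$ and $2\underline\rho_s\ge\rho_s$ for all $s$. Let $t$ be independent of the seed and uniform on a cube $U$ of side $a$, with $U+a\mathbf 1\subset\mathcal T$. Put $B=SL\sqrt D/a$. For every $h$ with $Ld_h\le a$,

$$\mathbb E\,e_h\le(1+B)Ld_h,\qquad\mathbb E\,V_h\le1+(D+3)h+2^{D+1}B\sum_{j<h}2^{(D-1)j}.$$

*Proof.* The estimates are valid from the first stage, so the inequality in (4) holds. Put $r=Ld_h$. The translate $U+r\mathbf 1$ covers all but a fraction $Sr/a$ of $U$, and $z$ varies by at most $L\sqrt D$ on $\mathcal T$. Hence $\mathbb E[z(t+r\mathbf 1)-z(t)]\le Br$, which gives the first bound.

If a cell $Q$ of depth $j$ passes and has a child whose point is infeasible, then $|g_s(x_Q)-t_s|\le Ld_j$ for some $s$. This has probability at most $2SLd_j/a$. Summing over the $2^{Dj}$ cells and their $2^D$ children gives the second bound. ∎

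### 5.2 On additional sampling rules

A bounded number of further samples, chosen by any rule from past data, may be added to each stage. They change only the term $Ch$ in Lemma 2 and cannot increase the gap. Theorem 1 therefore still holds when SMTS is combined in this way with the routines of SMGO-$\Delta$.

## 6. Conclusions

For arbitrary Lipschitz data and almost every constraint level, each binding constraint removes one dimension from the cost of global optimization. When $D$ constraints bind, the optimal cost is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. One algorithm attains all these rates without knowing the Lipschitz constants or the binding set. For $k<D$ and $D\ge2$, it also attains the optimal rate for infeasible samples. The optimal number of infeasible samples when $k=D$ or $D=1$ remains open, as does the case of noisy evaluations.

## References

[1] L. Sabug Jr., F. Ruiz, L. Fagiano, SMGO-$\Delta$: Balancing caution and reward in global optimization with black-box constraints, arXiv:2202.11445, 2022.

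[2] C. Malherbe, N. Vayatis, Global optimization of Lipschitz functions, ICML, 2017.

[3] F. Fourati, S. Kharrat, V. Aggarwal, M.-S. Alouini, Every call is precious: Global optimization of black-box functions with unknown Lipschitz constants, arXiv:2502.04290, 2025.

[4] R. Munos, Optimistic optimization of a deterministic function without the knowledge of its smoothness, NeurIPS, 2011.

[5] P. L. Bartlett, V. Gabillon, M. Valko, A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption, ALT, 2019.

[6] F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, NeurIPS, 2021.

[7] R. Zhao, The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986, 2026.

[8] R. G. Strongin, Ya. D. Sergeyev, *Global Optimization with Non-Convex Constraints*, Kluwer, 2000.

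[9] A. P. Vinod, A. Israel, U. Topcu, Constrained, global optimization of unknown functions with Lipschitz continuous gradients, SIAM J. Optim. 32 (2022) 1239–1264.

[10] A. Neumaier, Complete search in continuous global optimization and constraint satisfaction, Acta Numerica 13 (2004) 271–369.

[11] R. Kannan, P. I. Barton, The cluster problem in constrained global optimization, J. Global Optim. 69 (2017) 629–676.

[12] F. H. Clarke, A new approach to Lagrange multipliers, Math. Oper. Res. 1 (1976) 165–174.

[13] J. E. Spingarn, R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979) 425–430.

[14] Y. Chabrillac, J.-P. Crouzeix, Continuity and differentiability properties of monotone real functions of several real variables, Math. Programming Study 30 (1987) 1–16.

[15] G. B. Folland, *Real Analysis*, 2nd ed., Wiley, 1999.

[16] J. R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc. 95 (1985) 21–31.

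[17] T. Orponen, An integralgeometric approach to Dorronsoro estimates, arXiv:1811.01702, 2018.
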